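# Huber approximation for the non-linear ℓ₁ problem with noisy data: a rate of convergence uniform in the number of residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pınar and Hartmann (2006) proved that a Huber smoothing algorithm for the non-linear ℓ₁ problem is two-step superlinearly convergent once the active set has been identified. We give a variant that is R-quadratically convergent under their hypotheses, and we bound its *total* work uniformly in the number $m$ of residuals. For this bound the number of variables is fixed. The residuals are smooth and independent, with a noise density that is positive and Lipschitz near zero, and the start lies in a fixed neighbourhood of a non-degenerate minimizer of the mean objective. For large $m$, with probability $1-\delta$, a KKT point is found to accuracy $\varepsilon$ in
$$\log_2\log_2(1/\varepsilon)+\log_2\log_2\min\{m,1/\varepsilon\}+O(1)$$
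evaluations, provided the problem is non-degenerate with a margin. The $O(1)$ term depends on $\delta$ and the margin, but not on $m$ or $\varepsilon$. We prove that identically distributed residuals in general position have such a margin with high probability. The R-order is therefore at least $\sqrt2$ uniformly in $m$. No method restricted to evaluations of the Huber function and its derivatives has a higher uniform order, even for computing a median.

*Keywords:* Non-differentiable optimization; Smoothing algorithms; Huber M-estimator; Rate of convergence; Lower bounds

## 1. Introduction

Let $c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. The non-linear ℓ₁ problem asks for a minimizer of
$$f(x)=\frac1m\sum_{i=1}^m|c_i(x)|.\tag{1}$$
In curve fitting, $c_i$ is the residual of the $i$th observation. Typically $n$ is small, $m$ is large, and the errors may have heavy tails.

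Pınar and Hartmann (2006), adapting the penalty method of Gould (1989), replace the absolute value by Huber's function with a threshold $\mu_k\to0$. Their main result (Theorem 6 and Corollary 2) assumes strict complementarity, a second-order condition and $\mu_k^2/\mu_{k+1}\to0$. It says that two linear systems eventually suffice for each value of the threshold, so that the iterates can be made to converge R-superlinearly. The argument starts when $\mu_k$ is below the smallest non-zero residual at the solution. For noisy data that residual is of order $1/m$. The theorem is thus silent on all accuracies between $1$ and $1/m$, and on the work needed to get past them.

The other work closest to ours falls into three groups.

1. *Local theory for a fixed problem.* Newton steps on an identified active set were used by Hald and Madsen (1985), and primal-dual versions of the quadratic penalty method by Armand et al. (2014). Burke and Engle (2018) prove quadratic convergence for a class of composite problems containing (1). Hang and Sarabi (2026) obtain superlinear convergence of stabilized SQP under a second-order condition alone. The neighbourhoods in these results depend on the problem, and the last two count non-smooth subproblems as single steps.
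2. *Large-sample algorithms for linear residuals.* Portnoy and Koenker (1997) combine an interior point method with preprocessing. Chen et al. (2019) iterate smoothed Newton-type steps with a shrinking bandwidth. Their bandwidth stops at the statistical scale $m^{-1/2}$, since their aim is an efficient estimator and not the exact solution of (1).
3. *Interpolation search.* A key in a sorted table of $m$ uniform random numbers can be found in about $\log_2\log_2m$ probes, and this is optimal (Yao and Yao, 1976; Perl et al., 1978). Willard (1985) treats unknown regular densities. Our rule for the threshold borrows the underlying idea, that one step can reduce $N$ relevant observations to about $\sqrt N$.

We modify the algorithm of Pınar and Hartmann and prove the following. All logarithms are to base 2.

- Under their hypotheses, one linear system per threshold eventually suffices and convergence is R-quadratic (Theorem 1). This uses the methods of the first group, and shows that nothing is lost for a fixed problem.
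- Suppose the residuals are independent and noisy (B1–B3 below), $m$ is large, and the start is in a neighbourhood that does not shrink with $m$. With probability $1-\delta$, accuracy $O(\varepsilon)$ then costs $2\log\log(1/\varepsilon)+O(1)$ evaluations for all $\varepsilon\ge1/m$. Neither strict complementarity nor independence of the active gradients is needed (Theorem 3(a)).
- If the problem is also non-degenerate with a margin, the count in the abstract holds for every $\varepsilon\le1/4$ (Theorem 3(b)). For identically distributed residuals in general position, a margin independent of $m$ exists with probability $1-\delta$ (Theorem 4).
- Accuracy $1/m$ requires $2\log\log m-O(1)$ evaluations of the Huber function and its derivatives, already for $n=1$ and linear residuals (Theorem 5). At this accuracy our count is optimal up to an additive constant, and the uniform order $\sqrt2$ cannot be raised.

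We know of no earlier result giving the last three statements. They concern fixed $n$, and their constants are not meant to be practical. The lower bound does not cover methods that sort or otherwise process all residuals individually.

Section 2 describes the algorithm, Section 3 analyses it, and Section 4 proves the lower bound.

## 2. The proposed algorithm

For $\mu>0$ let $\phi_\mu(t)=t^2/(2\mu)$ if $|t|\le\mu$, and $\phi_\mu(t)=|t|-\mu/2$ otherwise. Put $\Phi_\mu(x)=m^{-1}\sum_i\phi_\mu(c_i(x))$. The active set is $A(x,\mu)=\{i:|c_i(x)|\le\mu\}$. With $\psi$ the projection onto $[-1,1]$, the multiplier estimates are $\bar\lambda_i(x,\mu)=\psi(c_i(x)/\mu)$. We also set $\bar\lambda_i(x,0)=\sigma_i(x)=\operatorname{sgn}c_i(x)$. Define
$$g(x,\lambda)=\frac1m\sum_i\lambda_i\nabla c_i(x),\qquad G(x,\lambda)=\frac1m\sum_i\lambda_i\nabla^2c_i(x),$$
$$B(x,\mu)=\frac1{m\mu}\sum_{i\in A(x,\mu)}\nabla c_i(x)\nabla c_i(x)^T,\qquad K_A(x,\lambda,\nu)=\begin{bmatrix}G(x,\lambda)&\nabla c_A(x)^T\\ \nabla c_A(x)&-m\nu I\end{bmatrix},$$
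where $\nabla c_A$ has rows $\nabla c_i^T$, $i\in A$. Then $\nabla\Phi_\mu(x)=g(x,\bar\lambda(x,\mu))$.

An *evaluation* at $(x,\mu)$ returns $\Phi_\mu$, $\nabla\Phi_\mu$, $G(x,\bar\lambda)$, $B$ and $|A(x,\mu)|$. If $|A(x,\mu)|\le n$, it also returns the active indices, with the values and first two derivatives of their residuals. It takes one pass through the data.

Fix $\gamma>0$. A vector $\lambda\in[-1,1]^m$ is *compatible* with $(x,\mu)$ if $\lambda_i=\sigma_i(x)$ for all $i\notin A(x,\mu)$. The triple $(x,\lambda,\mu)$ is *acceptable* if, in addition,
$$\|g(x,\lambda)\|\le\gamma\mu.\tag{2}$$
For $\mu=0$ this says that $(x,\lambda)$ is a KKT pair of (1). Finally, let $\ell(v)=\log(2+v)$. Both $\ell(v)/\sqrt v$ and $\ell(v)/v$ decrease on $(0,\infty)$.

**Algorithm**

*Inner iteration at $\mu$.* While $\|\nabla\Phi_\mu(x)\|>\gamma\mu$, replace $x$ by $x-\alpha\nabla\Phi_\mu(x)$. Here $\alpha$ is the first of $1,\frac12,\frac14,\dots$ that lowers $\Phi_\mu$ by at least $\frac\alpha2\|\nabla\Phi_\mu(x)\|^2$. Return $(x,\bar\lambda(x,\mu),\mu)$.

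*Step 0.* Given a starting point and $\mu_0>0$, obtain $(x_0,\lambda^0,\mu_0)$ from the inner iteration. Set $k=0$.

*Step 1.* Write $(x,\lambda,\mu)=(x_k,\lambda^k,\mu_k)$ and $A=A(x,\mu)$. Set
$$\begin{aligned}&\mu^+=\mu\min\Big\{\tfrac12,\ \mu\ell(1/\mu)+\frac{\ell(m\mu)}{\sqrt{m\mu}}\Big\},&&\nu=\mu,&&\text{if }|A|>n,\\ &\mu^+=\mu\min\{\tfrac12,\ \mu\ell(1/\mu)\},&&\nu=\mu^+,&&\text{if }|A|\le n.\end{aligned}\tag{3}$$

*Step 2.* Solve
$$K_A(x,\lambda,\nu)\begin{pmatrix}\Delta x\\ \Delta w\end{pmatrix}=-\begin{pmatrix}g(x,\lambda)\\ c_A(x)-\nu\lambda_A\end{pmatrix}.\tag{4}$$
If the matrix is singular or $\|\Delta x\|>\sqrt\mu$, go to Step 4.

*Step 3.* Put $x^+=x+\Delta x$ and $\lambda^+=\bar\lambda(x^+,\mu^+)$. If $|A|\le n$ and $A(x^+,\mu^+)=A$, reset $\lambda_i^+=\psi(\lambda_i+m\Delta w_i)$ for $i\in A$. If $(x^+,\lambda^+,\mu^+)$ is acceptable, call the iteration *successful*, take this as the next triple, increase $k$ and go to Step 1.

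*Step 4.* Obtain the next triple from the inner iteration at $\mu/2$, started from $x$. Increase $k$ and go to Step 1.

**Remark 1.** Every triple is acceptable, and $\mu_{k+1}\le\mu_k/2$. A successful iteration costs one evaluation and one linear system.

**Remark 2.** If $|A|>n$, then $\lambda=\bar\lambda(x,\mu)$ and (4) reduces to the $n\times n$ Newton system
$$(G+B)\,\Delta x=-\nabla\Phi_\mu(x).\tag{5}$$
If $|A|\le n$, then (4) is a primal-dual form of Gould's extrapolation step.

**Remark 3.** The essential change is the term $\ell(m\mu)/\sqrt{m\mu}$ in (3). It slows the decrease of $\mu$ between $m^{-1/3}$ and $1/m$. Section 4 shows that some slowing is unavoidable.

## 3. Convergence and rate of convergence

For noisy data the run has three stages. Up to logarithmic factors:

- while $\mu\ge m^{-1/3}$, each step squares $\mu$;
- between $m^{-1/3}$ and $1/m$, each step takes the square root of $m\mu$;
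- below $1/m$, the active set is identified and each step squares $\mu$ again.

The first lemma counts these steps.

**Lemma 1.** (a) *If $\mu_0\le2^{-13}$ and $0<\mu_{k+1}\le3\mu_k^2\ell(1/\mu_k)$, then $\log(1/\mu_k)\ge2^{k-2}\log(1/\mu_0)$.*

(b) *If $N_0\le m$, $\sqrt{N_j}\le N_{j+1}\le2\sqrt{N_j}\,\ell(N_j)$ for $j<k$, and $N_0,\dots,N_k\ge2^{33}$, then $k\le\log\log m$.*

**Proof.** (a) Let $L=\log(1/\mu_k)\ge13$ and $V(L)=L-2\log L$. On this range $V$ increases and $V(L)\ge L/4$. The next value of $L$ is at least $2L-\log(3(L+1))\ge L$. So the next value of $V$ is at least $2L-\log(12(L+1))-2\log L$. This is at least $2V(L)$, because $L^2\ge12(L+1)$.

(b) Let $L=\log N_j\ge33$ and $V(L)=L-4\log L\ge1$. The next value of $V$ is at most $L/2+\log(2(L+1))-4\log(L/2)$. This is at most $V(L)/2$, because $L^2\ge32(L+1)$. Hence $2^k\le\log m$. □

Let $0<\eta\le\frac12$. An acceptable triple with active set $A$ is *$\eta$-regular* if
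$$|\lambda_i|\le1-\eta\ \ (i\in A),\qquad|c_i(x)|\ge\eta/m\ \ (i\notin A),\qquad\|K_A(x,\lambda,0)^{-1}\|\le1/\eta.\tag{6}$$
The last condition forces $|A|\le n$. The next lemma is the usual Newton argument, scaled so that $m$ does not enter the constants.

**Lemma 2.** *Let the $j$th triple be $\eta$-regular, and let the first three derivatives of each $c_i$ be bounded by $\kappa$ within distance $\eta$ of $x_j$. There are $\tau,a>0$, depending only on $n,\kappa,\gamma,\eta$, with the following property. If $m\mu_j\le\tau$, then all iterations $k\ge j$ are successful, $\mu_{k+1}=\mu_k^2\ell(1/\mu_k)$, and $\|x_k-x^*\|\le2a\mu_k$ for a KKT point $x^*$.*

**Proof.** Freeze $A=A(x_j,\mu_j)$ and the multipliers outside $A$. Put $z=(x,\lambda_A/m)$ and $F(z)=(g(x,\lambda),c_A(x))$. Then $F'(z)=K_A(x,\lambda,0)$. On the set $\|x-x_j\|\le\eta$, $\|\lambda_A\|_\infty\le1$, this derivative has a Lipschitz constant depending only on $n$ and $\kappa$.

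Let $a=2(\gamma+2\sqrt n)/\eta$ and take $\tau$ small. Suppose that iterations $j,\dots,k-1$ were successful, kept $A$ and the frozen multipliers, and had steps $\|z_{l+1}-z_l\|\le a\mu_l$. Then $\|z_k-z_j\|\le2a\tau/m$ and $m\nu\le\tau$. So the matrix in (4) is within $\eta/2$ of $F'(z_j)$, and its inverse has norm at most $2/\eta$. The right-hand side has norm at most $(\gamma+2\sqrt n)\mu_k$. The new step therefore has norm at most $a\mu_k\le\sqrt{\mu_k}$, and it ends within $2a\tau/m$ of $z_j$.

Let $\lambda'$ equal $\lambda_A+m\Delta w$ on $A$ and $\lambda$ elsewhere. Then $|\lambda_i'|\le1-\eta/2$ on $A$. For $i\notin A$, the residual $c_i(x^+)$ keeps its sign and $|c_i(x^+)|\ge(\eta-2\kappa a\tau)/m>\mu^+$. Taylor's formula and (4) give
$$\|g(x^+,\lambda')\|+\|c_A(x^+)-\mu^+\lambda'_A\|=O(a^2\mu_k^2).$$
Since $\mu_k^2/\mu^+\le1/\ell(1/\tau)$, this is at most $\min\{\gamma,\eta/2\}\mu^+$ for small $\tau$. Thus $A(x^+,\mu^+)=A$, $\lambda^+=\lambda'$, and (2) holds. This completes the induction. Summing the steps gives the error bound, and the limit is acceptable with $\mu=0$. □

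For a fixed problem we use two assumptions, which follow from assumptions A1–A5 of Pınar and Hartmann.

**A1** The inner and outer iterates stay in a bounded set.

**A2** At some limit point $(x^*,\lambda^*)$ of $(x_k,\lambda^k)$, with $A^*=A(x^*,0)$, we have $|\lambda_i^*|<1$ on $A^*$ and $K_{A^*}(x^*,\lambda^*,0)$ is non-singular. The $c_i$ have bounded third derivatives near $x^*$.

**Theorem 1.** *Under A1, every inner iteration is finite and every limit point of $(x_k,\lambda^k)$ is a KKT pair. Under A1–A2, all late iterations are successful and $x_k\to x^*$ R-quadratically.*

**Proof.** The gradient $\nabla\Phi_\mu$ is Lipschitz on bounded sets. So, for fixed $\mu$, each inner step lowers $\Phi_\mu\ge0$ by at least a fixed amount. Since $\mu_k\to0$, limits of acceptable triples are KKT pairs.

Now go far along a subsequence tending to the pair in A2. An index in $A^*$ has $|\lambda^k_i|<1$ and so is active, while the other indices are inactive. These triples are therefore $\eta$-regular for a fixed $\eta$. Lemmas 2 and 1(a) finish the proof. □

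We now turn to noisy data. Fix $x^\circ\in\mathbb R^n$ and $\kappa\ge1$. Write $c_i=h_i-e_i$, where $e_i=-c_i(x^\circ)$ and $h_i(x^\circ)=0$. Put $a_i=\nabla c_i(x^\circ)$.

**B1** The $c_i$ are independent random functions. Their derivatives of orders one to three are bounded by $\kappa$ on $\|x-x^\circ\|\le1$.

**B2** Given $h_i$, the law of $e_i$ has on $[-1/\kappa,1/\kappa]$ a $\kappa$-Lipschitz density $p_i$ with values in $[1/\kappa,\kappa]$.

**B3** $\sum_i\mathbb E[\sigma_i(x^\circ)a_i]=0$, $B^\circ\succeq I/\kappa$ and $H:=G^\circ+B^\circ\succeq I/\kappa$, where
$$B^\circ=\frac2m\sum_i\mathbb E[p_i(0)a_ia_i^T],\qquad G^\circ=\mathbb E\,G(x^\circ,\sigma(x^\circ)).$$

Under B3, $x^\circ$ is a local minimizer of the mean objective $\mathbb E[f(x)-f(x^\circ)]$, with Hessian $H$. If the errors have conditional median zero, then $G^\circ=0$ and only the condition on $B^\circ$ remains. Fixed designs, misspecified models and Cauchy errors are all allowed.

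In the rest of this section, $C$ denotes positive constants depending only on $n,\kappa,\gamma$. Constants $D$ may also depend on the failure probability $\delta$. Neither depends on $m$, which is assumed large in terms of all the constants. Put
$$\omega(s)=\sqrt{s\,\ell(ms)/m}.$$
This function increases, while $\omega(s)/s$ decreases. For $1/m\le s\le1$,
$$\max\{1/m,\ s/\sqrt m\}\le\omega(s)\le2s,\qquad s\,m^{-1/3}\le s^2+\omega(s).\tag{7}$$

Let $\Gamma=x^\circ+\mathbb Z^n/m$ and $\Xi_R=\{\xi\in\Gamma:\|\xi-x^\circ\|\le R/\sqrt m\}$, where $R\ge1$. Put $b=\kappa\sqrt n+1$ and $V_i=(1,a_i,a_ia_i^T)$. For $\xi\in\Xi_R$ define
$$Y_i(x,t)=\operatorname{sgn}(c_i(x)-t)-\sigma_i(\xi),\qquad W_\xi(x,t)=\frac1m\sum_i\big(Y_iV_i-\mathbb E[Y_iV_i]\big).$$
Let $U_\xi$ be the least $u\ge1$ such that
$$\|W_\xi(x,t)\|\le u\,\omega(s),\qquad\#\{i:|c_i(x)-t|\le b/m\}\le u\,m\,\omega(s)\tag{8}$$
for all $(x,t)\in\Gamma\times(\mathbb Z/m)$ with $s:=\max\{\|x-\xi\|+|t|,1/m\}\le1/(4\kappa^2)$. In this range $|h_i(x)-t|\le1/(3\kappa)$, so B2 applies. The next lemma is an oscillation bound of the kind introduced by Bahadur (1966), made at all scales at once.

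**Lemma 3.** *Assume B1–B3 and let $\xi\in\Xi_R$.*

(a) *$\mathbb P(U_\xi>u)\le Ce^{-u/C}$.*

(b) *Suppose that $U_\xi\le u$ and*
$$\|G(\xi,\sigma(\xi))-G^\circ\|\le m^{-1/3}.\tag{9}$$
*Let $1/m\le s\le1/(16\kappa^3)$, $\mu\ge0$, $\|x-\xi\|+\mu\le s$ and $\bar\lambda=\bar\lambda(x,\mu)$. Then*
$$\|g(x,\bar\lambda)-g(\xi,\sigma(\xi))-H(x-\xi)\|\le\mathcal E(s),\tag{10}$$
$$|A(x,\mu)|/m\le2\kappa\mu+\mathcal E(s),\tag{11}$$
$$\mu\|B(x,\mu)-B^\circ\|\le\mathcal E(s)\ \ (\mu>0),\qquad\|G(x,\bar\lambda)-G^\circ\|\le m^{-1/3}+D_0s.\tag{12}$$
*Here $\mathcal E(s)=C_0s^2+D_0\omega(s)$, with $C_0=C_0(n,\kappa)$ and $D_0=D_0(n,\kappa,u,R)$.*

**Proof.** (a) Fix a lattice pair and put $N=ms$. We have $Y_i=0$ unless $|c_i(\xi)|\le\kappa s$, which has probability at most $2\kappa^2s$. So $mW_\xi$ is a sum of bounded independent centred terms of total variance at most $CN$. The count in (8) has mean at most $2\kappa b$.

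Now $m\omega(s)=\sqrt{N\ell(N)}$ and $\ell(N)\le2N$. By Bernstein's inequality, for $u\ge C$ the pair violates (8) with probability at most $Ce^{-u\ell(N)/C}$. At most $C2^{j(n+1)}$ pairs have $N\le2^j$. Summing over $j$ proves (a).

(b) Round an arbitrary $(x,t)$ to the nearest lattice pair. This changes only those $Y_i$ counted in (8), and it changes each mean by $O(1/m)$. Hence $\|W_\xi(x,t)\|\le Cu\omega(s)$ whenever $\|x-\xi\|+|t|\le s$ and $1/m\le s\le1/(8\kappa^2)$. Moreover,
$$\mathbb E[Y_i\mid h_i]=2\int_{h_i(\xi)}^{h_i(x)-t}p_i=2p_i(0)\big(a_i^T(x-\xi)-t\big)+O(s^2+sR/\sqrt m).$$
Write $\approx$ for equality up to an error of the form $\mathcal E(s)$. By (7),
$$\frac1m\sum_iY_i(x,t)V_i\approx\frac2m\sum_i\mathbb E\big[p_i(0)\big(a_i^T(x-\xi)-t\big)V_i\big].\tag{13}$$

The indicator of $i\in A(x,\mu)$ is the limit of $\frac12(Y_i(x,-t)-Y_i(x,t))$ as $t\downarrow\mu$. So the first component of (13) gives (11), and the third gives $m^{-1}\sum_{A(x,\mu)}a_ia_i^T\approx\mu B^\circ$. Also, $\bar\lambda_i-\sigma_i(\xi)$ is the average of $Y_i(x,t)$ over $|t|\le\mu$. So the second component gives
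$$\frac1m\sum_i(\bar\lambda_i-\sigma_i(\xi))a_i\approx B^\circ(x-\xi).$$

These last two sums involve only indices in $P=A(\xi,\kappa s)$. The bound on $W_\xi$ gives $|P|/m\le C(s+u\omega(s))$. Replacing $a_i$ by $\nabla c_i(x)$ in the two sums therefore costs at most $C(s+R/\sqrt m)(s+u\omega(s))\approx0$. This proves the first part of (12), and shows that $g(x,\bar\lambda)-g(x,\sigma(\xi))\approx B^\circ(x-\xi)$.

By Taylor's formula, (9) and (7), $g(x,\sigma(\xi))-g(\xi,\sigma(\xi))\approx G^\circ(x-\xi)$. Adding the two relations gives (10). Finally, $\|G(x,\bar\lambda)-G(\xi,\sigma(\xi))\|\le\kappa s+2\kappa|P|/m$, which gives the second part of (12). □

We need these estimates centred at the random solution. A plain union bound over $\Xi_R$ would make $u$ grow with $m$. We avoid this by using the fact that each lattice point is unlikely to be near the solution.

Let $T=\{i:1/(2\kappa)<|e_i|\le1/\kappa\}$. Let $\mathcal G$ be the σ-field generated by all the $h_i$, the set $T$, and the $e_i$ with $i\notin T$. An index in $T$ has $Y_i=0$ and is not counted in (8). Hence $U_\xi$ is $\mathcal G$-measurable. For a set $L$ of indices put
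$$S_L(\xi)=\sum_{i\notin L}\sigma_i(\xi)\nabla c_i(\xi).$$

**Lemma 4.** *Assume B1–B3. There is an event $\mathcal H\in\mathcal G$ with $\mathbb P(\mathcal H)\ge1-Ce^{-m/C}$ on which*
$$\mathbb P(\|S_L(\xi)\|\le r\mid\mathcal G)\le Cr^nm^{-n/2}\qquad(r\ge1)$$
*for every $\xi\in\Xi_R$ and every fixed $L$ with $|L|\le M$, once $m$ is large in terms of $R$ and $M$.*

**Proof.** By B2 and B3, $\mathbb E\sum_{i\in T}a_ia_i^T\succeq mI/(2\kappa^4)$. Let $\mathcal H$ be the event $\sum_{i\in T}a_ia_i^T\succeq mI/(4\kappa^4)$. Hoeffding's inequality bounds its probability. On $\mathcal H$ we have $\sum_{T\setminus L}\nabla c_i(\xi)\nabla c_i(\xi)^T\succeq mI/C$ for large $m$.

Given $\mathcal G$, the signs $\sigma_i(\xi)=-\operatorname{sgn}e_i$, $i\in T$, are independent. Each takes either value with probability at least $1/(2\kappa^2)$, so its characteristic function has modulus at most $e^{-v^2/C}$ for $|v|\le1$. The conditional characteristic function $\chi$ of $S_L(\xi)$ thus satisfies $|\chi(w)|\le e^{-m\|w\|^2/C}$ for $\|w\|\le1/\kappa$.

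Esseen's inequality (Tao and Vu, 2006, Lemma 7.17) bounds the probability of any ball of radius $r$ by $C(r+\kappa)^n\int_{\|w\|\le1/\kappa}|\chi(w)|\,dw$. The lemma follows. □

Fix
$$C_1=(1+\sqrt n)^2C_0,\qquad\theta=\min\Big\{\frac\gamma4,\frac1{8\kappa^2}\Big\},\qquad\bar\rho=\min\Big\{\frac1{64\kappa^3},\frac\theta{6C_1}\Big\},$$
and let $\Omega=\{x:\|x-x^\circ\|\le\bar\rho\}$.

**Theorem 2.** *Assume B1–B3 and let $\delta\in(0,1)$. For large $m$, with probability at least $1-\delta$, every minimizer $\hat x$ of $f$ on $\Omega$ has the following properties.*

(a) *$\|\hat x-x^\circ\|\le D/\sqrt m$.*

(b) *For $1/m\le s\le3\bar\rho$, estimates (10)–(12) hold with $\hat x$ in place of $\xi$, with the term $g(\xi,\sigma(\xi))$ deleted, and with $C_1$ and $D$ in place of $C_0$ and $D_0$.*

**Proof.** For fixed $R$, the mean of $G(\xi,\sigma(\xi))$ is within $CR/\sqrt m$ of $G^\circ$, and $|\Xi_R|\le CR^nm^{n/2}$. By Hoeffding's inequality, (9) holds on all of $\Xi_R$ with probability tending to one.

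(a) By B3, Chebyshev's inequality and Lemma 3(a), with probability at least $1-\delta/2$ we have $\|g(x^\circ,\sigma(x^\circ))\|\le D/\sqrt m$ and $U_{x^\circ}\le D$. The derivative of $f$ at $\hat x$ in the direction $x^\circ-\hat x$ is non-negative. So some $\lambda$ compatible with $(\hat x,0)$ satisfies $g(\hat x,\lambda)^T(\hat x-x^\circ)\le0$.

Suppose $s=\|\hat x-x^\circ\|\ge1/m$. Applying (10) and (11) with $\xi=x^\circ$ and $\mu=0$ gives
$$s/\kappa\le D/\sqrt m+(1+\kappa)\big(C_0s^2+D\sqrt{s\ell(m)/m}\big).$$
The quadratic term is at most $s/(2\kappa)$ by the choice of $\bar\rho$. Hence $s\le D/\sqrt m$.

(b) By (a), $\hat x$ is interior and so is a KKT point, with a multiplier $\hat\lambda$. Its nearest lattice point $\hat\xi$ lies in $\Xi_R$ for some $R=R(\delta)$. We have $\hat\lambda_i=\sigma_i(\hat\xi)$ unless $|c_i(\hat\xi)|\le b/m$. Comparing $S_\emptyset(\hat\xi)$ with $mg(\hat x,\hat\lambda)=0$ gives
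$$\|S_\emptyset(\hat\xi)\|\le\kappa\sqrt n+2\kappa\,\#\{i:|c_i(\hat\xi)|\le b/m\}\le C_2U_{\hat\xi}.\tag{14}$$

We now count lattice points with this property, as in a Kac–Rice argument. Since $U_\xi$ is $\mathcal G$-measurable, Lemma 4 gives
$$\mathbb P\big(\exists\,\xi\in\Xi_R:\ \|S_\emptyset(\xi)\|\le C_2U_\xi,\ U_\xi>u\big)\le\mathbb P(\mathcal H^c)+CR^n\max_\xi\mathbb E\big[U_\xi^n\mathbf 1_{U_\xi>u}\big].$$
The powers of $m$ have cancelled. By Lemma 3(a), the right side is below $\delta/4$ for some $u$ independent of $m$. So, with total probability at least $1-\delta$, we have $U_{\hat\xi}\le u$ and Lemma 3(b) applies at $\hat\xi$.

Apply it with $s+\sqrt n/m\le(1+\sqrt n)s$ in place of $s$. Both $g(\hat\xi,\sigma(\hat\xi))$ and $H(\hat\xi-\hat x)$ have norm at most $D/m\le D\omega(s)$. This proves (b). □

Call the *problem* $\eta$-regular if every acceptable triple with $x\in\Omega$ and $0<m\mu\le\eta$ is $\eta$-regular. This is A2 with a margin. Indeed, by compactness, a problem whose KKT pairs in $\Omega$ all satisfy the conditions of A2 is $\eta$-regular for some $\eta$. We can now state the main result.

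**Theorem 3.** *Assume B1–B3. There is $\rho>0$, depending only on $n,\kappa,\gamma$, with the following property. For $\delta\in(0,1)$ and $\mu_0\in(0,\rho]$ there are $m_0$ and $D_1$, depending only on $n,\kappa,\gamma,\delta,\mu_0$, such that for $m\ge m_0$ the statements below hold with probability at least $1-\delta$. They hold simultaneously for all starting points within $\rho$ of $x^\circ$ and all minimizers $\hat x$ of $f$ on $\Omega$.*

(a) *All iterates lie in $\Omega$, and $\|x_k-\hat x\|\le D_1\max\{\mu_k,1/m\}$. For $1/m\le\varepsilon\le1/4$, an iterate with $\mu_k\le\varepsilon$ is reached within $2\log\log(1/\varepsilon)+D_1$ evaluations.*

(b) *If the problem is $\eta$-regular, then $x_k$ converges to a KKT point $x^*$ with $\|x^*-\hat x\|\le D_1/m$, and at most $D_2$ iterations are unsuccessful. For every $\varepsilon\le1/4$, after*
$$\log\log(1/\varepsilon)+\log\log\min\{m,1/\varepsilon\}+D_2\tag{15}$$
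*evaluations, the current and all later $x_k$ are within $\varepsilon$ of $x^*$. Here $D_2$ depends only on $n,\kappa,\gamma,\delta,\mu_0,\eta$.*

**Proof.** Work on the event of Theorem 2, and use (10)–(12) in the form given there. Write $d(x)=\|x-\hat x\|$. By the choice of $\bar\rho$, there is $N_1=N_1(\delta)\ge1$ such that
$$\mathcal E(s)\le\theta s\qquad(N_1/m\le s\le3\bar\rho).$$
Put $\hat\mu=\max\{\mu,N_1/m\}$.

*1. Acceptable points are close to $\hat x$.* Let $(x,\lambda,\mu)$ be acceptable, with $x\in\Omega$ and $0<\mu\le\bar\rho$. Suppose $s=d(x)+\mu\ge N_1/m$. The vectors $\lambda$ and $\bar\lambda$ differ only on the active set. So (2), (10) and (11) give
$$d(x)/\kappa\le(\gamma+4\kappa^2)\mu+(2\kappa+1)\theta s\le(\gamma+4\kappa^2)\mu+s/(2\kappa).$$
Whether or not $s\ge N_1/m$, we obtain, with some $C_3\ge1$,
$$d(x)+\mu\le C_3\hat\mu.\tag{16}$$

*2. Inner iterations.* We claim that there is $C_4\ge2$ with the following property. Let $r\ge\max\{d(x),\hat\mu\}$ and $C_4r\le3\bar\rho$. Then the inner iteration at $\mu$ from $x$ keeps all its trial points in the ball $d+r\le C_4r$, and uses at most $C(r/\mu)^4$ evaluations.

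If $d(x')+r\le3\bar\rho$, integrating (10) along the segment from $\hat x$ gives
$$\big|\Phi_\mu(x')-\Phi_\mu(\hat x)-\tfrac12(x'-\hat x)^TH(x'-\hat x)\big|\le\theta(d(x')+r)^2.$$
Hence
$$\Phi_\mu(x)-\Phi_\mu(\hat x)\le Cr^2,\qquad\Phi_\mu(x')-\Phi_\mu(\hat x)\ge\frac{d(x')^2-r^2}{4\kappa}.$$
So if $\Phi_\mu(x')\le\Phi_\mu(x)$, then $d(x')\le Cr$, and (10) gives $\|\nabla\Phi_\mu(x')\|\le Cr$. Choose $C_4$ so that every trial point from such an $x'$ lies in the stated ball. The first assertion follows by induction.

By (11), $\nabla\Phi_\mu$ is Lipschitz on that ball with constant $\kappa+\kappa^2\max|A|/(m\mu)\le Cr/\mu$. Thus each accepted step has $\alpha\ge\mu/(Cr)$ and lowers $\Phi_\mu$ by at least $\mu^3/(Cr)$. The total decrease is at most $Cr^2$. So there are at most $C(r/\mu)^3$ steps, each with at most $Cr/\mu$ trials. This proves the claim.

*3. The iterates stay in $\Omega$.* Choose $\rho$ with $2C_3C_4\rho+\sqrt\rho\le\bar\rho/2$. Let $m$ be so large that $N_1/m\le\rho$ and $\|\hat x-x^\circ\|\le\rho$. Part 2 with $r=2\rho$ shows that Step 0 has bounded cost and ends in $\Omega$.

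Suppose $x_k\in\Omega$, so that (16) holds. A successful step has length at most $\sqrt\rho$. An unsuccessful iteration is covered by part 2 with $r=C_3\hat\mu_k$. In both cases $d(x_{k+1})\le\bar\rho/2$, so $x_{k+1}\in\Omega$. Hence (16) holds for all $k$, and iteration $k$ costs at most $C(\hat\mu_k/\mu_k)^4$ evaluations.

*4. Iterations with $N_2/m\le\mu\le1/N_2$ are successful, if $N_2=N_2(\delta)$ is large.* Take $N_2\ge\max\{N_1^2,2^{33}\}$ and put
$$\vartheta=\mu+\sqrt{\ell(m\mu)/(m\mu)}.$$
Then $\vartheta\ge m^{-1/3}$ by (7), and $\vartheta$ is uniformly small when $N_2$ is large. With $s=C_3\mu$ we have $\mathcal E(s)\le D\mu\vartheta$. So (12) gives
$$\|B-B^\circ\|+\|G(x,\bar\lambda)-G^\circ\|\le D\vartheta\le1/(2\kappa).$$
In particular $\kappa^2|A|/(m\mu)\ge\|B\|\ge1/(2\kappa)$, so $|A|>n$. Also $G+B\succeq I/(2\kappa)$. By (5),
$$x^+-\hat x=(G+B)^{-1}\big[(G+B-H)(x-\hat x)-\big(\nabla\Phi_\mu(x)-H(x-\hat x)\big)\big].$$
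Hence $d(x^+)\le D\mu\vartheta$, with $D$ independent of $N_2$.

For large $N_2$ the minimum in (3) is its second entry, so $\mu^+\ge\mu\vartheta\sqrt{\ell(N_2)}$. Enlarging $N_2$, we get
$$d(x^+)\le\mu^+,\qquad\|H\|\,d(x^+)\le\gamma\mu^+/2,\qquad\|\Delta x\|\le(C_3+1)\mu\le\sqrt\mu.$$
Since $m\mu^+\ge\sqrt{m\mu}\ge N_1$, estimate (10) with $s=2\mu^+$ gives
$$\|\nabla\Phi_{\mu^+}(x^+)\|\le\gamma\mu^+/2+2\theta\mu^+\le\gamma\mu^+.$$

*5. Counting.* Fix $\tau\in(0,1]$ and put $\Lambda=\log\log\min\{m,1/\varepsilon\}$. We count the iterations with $\mu_k>\max\{\varepsilon,\tau/m\}$.

Those not covered by part 4 have $\mu_k>1/N_2$ or $\tau/m<\mu_k<N_2/m$. Each iteration at least halves $\mu$, so their number is bounded in terms of $N_2$ and $\tau$. By part 3, so is their cost.

The others cost one evaluation each, and we use the monotonicity of $\ell(v)/\sqrt v$ and $\ell(v)/v$.

- If $\mu\ge m^{-1/3}$, then $m\mu\ge\mu^{-2}$ and $\mu^+\le3\mu^2\ell(1/\mu)$. By Lemma 1(a), there are at most $\Lambda+1$ such iterations.
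- If $\mu<m^{-1/3}$ and $N=m\mu$, then $1/\mu>\sqrt N$ and $\sqrt N\le m\mu^+\le2\sqrt N\ell(N)$. By Lemma 1(b), there are at most $\log\log m+1$ such iterations. They occur only if $\varepsilon<m^{-1/3}$, and then $\log\log m\le\Lambda+2$.

The total is at most $2\Lambda$ plus a constant. Taking $\tau=1$ and using (16) proves (a).

For (b), let $\tau\le\eta$ be as in Lemma 2, and let $j$ be the first index with $m\mu_j\le\tau$. The $j$th triple is $\eta$-regular, so Lemma 2 gives the limit $x^*$ and shows that all later iterations succeed. By (16), $d(x^*)\le C_3N_1/m$.

Lemma 1(a) gives $\log(1/\mu_{j+l})\ge2^{l-2}\log m$. So if $\varepsilon<1/m$, at most $\log\log(1/\varepsilon)-\log\log m+3$ further evaluations bring $\mu_k$ down to $\varepsilon$. In all cases $\mu_k\le\varepsilon$ is reached within the count (15).

Finally, $\|x_k-x^*\|/\mu_k$ is bounded independently of $m$ and $k$. This follows from Lemma 2 for $k\ge j$, and from (16) and $\mu_k>\tau/m$ for $k<j$. Dividing $\varepsilon$ by this bound changes (15) only by a constant. □

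We do not claim that $x^*=\hat x$ when $f$ is non-convex. See Wang et al. (2026) on how the landscape of a non-smooth sample objective can differ from that of its mean.

It remains to show that $\eta$ need not shrink with $m$.

**B4** The $c_i$ have a common law that does not depend on $m$, and one of the following holds:

(i) $w^Ta_1$ has no atoms for each $w\ne0$ with $G^\circ w=0$;

(ii) $G^\circ=0$, the law of $a_1$ has no atoms, and $\mathbb P(w^Ta_1=0)=0$ for each $w\ne0$.

Condition (i) is automatic if $G^\circ$ is non-singular. Condition (ii) permits models with an intercept. For example, it holds when the errors have conditional median zero and $a_1$ is a non-constant analytic function, with linearly independent components, of a design variable having a density on an interval.

**Theorem 4.** *Assume B1–B4 and let $\delta\in(0,1)$. There is $\eta>0$ such that, for each large $m$, the problem is $\eta$-regular with probability at least $1-\delta$.*

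**Proof.** Constants may now depend on the common law. Work on the event constructed in Theorem 2, with $\delta/2$ in place of $\delta$, and let $\xi=\hat\xi$.

*1. Reduction to a bounded number of residuals.* By (16), each acceptable triple with $x\in\Omega$ and $0<m\mu\le1$ has $v:=m(x-\xi)$ of norm at most a constant $R'$. Put $b'=\kappa R'+2$, $t_i=mc_i(\xi)$ and $L=\{i:|t_i|\le b'\}$.

For $i\notin L$ we have $|c_i(x)|\ge2/m$ and $\lambda_i=\sigma_i(\xi)$. By (11) and (14), $|L|$ and $\|S_L(\xi)\|$ are at most a constant $M$. Taylor's formula and (9) give, for $i\in L$,
$$\begin{aligned}mg(x,\lambda)&=S_L(\xi)+G^\circ v+\sum_{l\in L}\lambda_la_l+o(1),&G(x,\lambda)&=G^\circ+o(1),\\ mc_i(x)&=t_i+a_i^Tv+o(1),&\nabla c_i(x)&=a_i+o(1).\end{aligned}$$
The errors tend to zero uniformly as $m\to\infty$.

Let $\mathcal D_q$ be the set of $(a,t,S)\in(\mathbb R^n)^q\times\mathbb R^q\times\mathbb R^n$ for which there are $v$ with $\|v\|\le R'$ and $\lambda\in[-1,1]^q$ satisfying two conditions. First, with $A=\{i:t_i+a_i^Tv=0\}$,
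$$S+G^\circ v+\sum_i\lambda_ia_i=0,\qquad\lambda_i=\operatorname{sgn}(t_i+a_i^Tv)\ \ (i\notin A).\tag{17}$$
Second, either $|\lambda_i|=1$ for some $i\in A$, or $K_A^\circ=\begin{bmatrix}G^\circ&a_A^T\\a_A&0\end{bmatrix}$ is singular. Here $a_A$ has rows $a_i^T$.

Let $\beta>0$. We claim that, for small $\eta$ and large $m$, failure of $\eta$-regularity implies
$$\operatorname{dist}\big((a_L,t_L,S_L(\xi)),\ \mathcal D_{|L|}\big)\le\beta.\tag{18}$$
Otherwise, take counterexamples with $\eta\to0$ and $m\to\infty$. Relabel $L$, and pass to a subsequence on which $|L|$ and the active set $A'$ are constant and the data, $v$ and $\lambda_L$ converge. The limit solves (17) with $A\supseteq A'$. An index in $A\setminus A'$ has $|\lambda_i|=1$. If $A=A'$, the middle condition of (6) eventually holds, so one of the other two fails along a subsequence. Either way the limit lies in $\mathcal D_{|L|}$, a contradiction. The same argument shows that $\mathcal D_q$ is closed.

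*2. The set $\mathcal D_q$ is null.* Under a law $\mathbb P_0$, let $a_1,\dots,a_q,a'$ be independent copies of $a_1$, and let $t$ be independent and uniform on $[-b',b']^q$. We show that $\mathbb P_0((a,t,S\pm a')\in\mathcal D_q)=0$ for each fixed $S$.

Condition on $a$, and fix $A$ and the signs outside $A$. By (17), $K_A^\circ(v,\lambda_A)=-(\tilde S,t_A)$, where $\tilde S$ is $\pm a'$ plus a fixed vector. There are two cases.

- If $K_A^\circ$ is singular, then $w^T\tilde S+z^Tt_A=0$ for each of its null vectors $(w,z)\neq0$.
- If it is non-singular and $|\lambda_j|=1$, then $|w^T\tilde S+z^Tt_A|=1$, where $(w,z)$ is the column of $(K_A^\circ)^{-1}$ belonging to $j$.

If $z\ne0$, such an equation has probability zero because $t$ has a density. If $z=0$, then $w\ne0$ and $G^\circ w=0$, and it suffices that $w^Ta'$ have no atoms. This settles B4(i).

Under B4(ii), any $n$ of the $a_i$ are almost surely linearly independent. If $|A|>n$, there is a null vector with $z\ne0$. If $|A|\le n$, we may take $z=0$ and $w$ normal to $n-1$ independent copies of $a_1$, adding fresh copies when $|A|<n-1$. Let $a''$ be one more copy. Almost surely $a'-a''$ is non-zero, and hence linearly independent of those $n-1$ vectors. Thus $w^Ta'\ne w^Ta''$ almost surely, so $w^Ta'$ has no atoms for almost every such $w$.

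Since $\mathcal D_q$ is closed, compactness of the ball $\|S\|\le M+\kappa$ now gives
$$\pi(\beta):=\max_{q\le M,\ \pm}\ \sup_{\|S\|\le M+\kappa}\mathbb P_0\big(\operatorname{dist}((a,t,S\pm a'),\mathcal D_q)\le\beta\big)\to0\qquad(\beta\to0).$$

*3. Union bound.* Fix any $\xi\in\Xi_R$, any set $L$ of size $q\le M$, and an index $l\notin L$. Consider the event that $|t_i|\le b'$ on $L$, that $\|S_L(\xi)\|\le M$, and that (18) holds.

It requires $\|S_{L\cup\{l\}}(\xi)\|\le M+\kappa$, which has probability at most $Dm^{-n/2}$ by Lemma 4. This sum is independent of the $c_i$ with $i\in L\cup\{l\}$. Given $h_i$, each $t_i$ has density at most $\kappa/m$ on $[-b',b']$. Also $S_L(\xi)=S_{L\cup\{l\}}(\xi)\pm a_l+o(1)$. For large $m$, the event therefore has probability at most $Dm^{-n/2}m^{-q}\pi(2\beta)$.

There are at most $Dm^{n/2}$ choices of $\xi$ and $m^q$ choices of $L$. The total is at most $D\pi(2\beta)$, which is below $\delta/2$ for small $\beta$. □

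Theorems 3 and 4 together give the following.

**Corollary 1.** *Assume B1–B4, let $\delta\in(0,1)$, and start as in Theorem 3. There is $D$, independent of $m$, such that the following holds for each large $m$ with probability at least $1-\delta$. The iterates converge R-quadratically to a KKT point $x^*$, and after any number $t\ge D+2$ of evaluations the current outer iterate satisfies*
$$\|x_k-x^*\|\le2^{-(\sqrt2)^{\,t-D}}.$$

## 4. Optimality of the rate

Fix $\rho\in(0,\frac14]$. In a *location problem*, $n=1$, $m\ge3$ is odd and $c_i(x)=x-y_i$. The $y_i$ are independent, with a common 1-Lipschitz density $p$ on $[-1,1]$ that has values in $[\frac14,\frac34]$ and median $x^\circ\in[-\rho,\rho]$. The solution $x^*$ is the sample median. Assumptions B1–B3 hold with $\kappa=4$, and the point $0$ is within $\rho$ of $x^\circ$.

These problems are also covered by Theorem 3(b). Let $\eta\le\min\{\frac12,1/(1+\gamma)\}$. With probability at least $1-6\eta$, both spacings next to $x^*$ exceed $3\eta/m$. An acceptable triple with $m\mu\le\eta$ has $|\sum_i\lambda_i|\le1-\eta$, which forces $|x-x^*|\le\mu$. The median is then the only active observation and the other multipliers cancel, so (6) holds.

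The *cut points* $x\pm\mu$ of an evaluation split the data into three groups. We strengthen the evaluation so that it reports the size, sum and sum of squares of each group, and the active index if there is just one. This determines everything listed in Section 2. In this section $C$ denotes absolute constants.

**Lemma 5.** (a) *Let $X_1,\dots,X_N$, $N\ge5$, be independent with a 1-Lipschitz density $q\ge\frac14$ on $[-1,1]$. Then $(\sum X_i,\sum X_i^2)$ has a density bounded by $C/N$.*

(b) *Let a real random variable $Z$ have density at most $a$. Let $S\in\mathbb R^2$ have conditional density at most $C/N$ given $Z$, and let $\mathbb E\|S-\mathbb ES\|^2\le CN$. Then $\mathbb P(|Z-t(S)|\le w)\le C\sqrt{aw}$ for every measurable function $t$ and every $w>0$.*

**Proof.** (a) Let $\chi(u)=\mathbb E\exp(i(u_1X_1+u_2X_1^2))$. Van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2) bounds $|\int e^{i\varphi}q|$ by $C\Lambda^{-1/2}(\sup q+\int|q'|)$ if $|\varphi''|\ge\Lambda$. The same bound holds with $\Lambda^{-1}$ if $\varphi'$ is monotone and $|\varphi'|\ge\Lambda$. Use the first form when $|u_2|\ge|u_1|/4$ and the second otherwise. This gives $|\chi(u)|\le C\|u\|^{-1/2}$.

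Since $q$ is at least half the uniform density, $|\chi|\le(1+|\chi_0|)/2$, where $\chi_0$ corresponds to the uniform law. On a fixed ball this gives $|\chi(u)|\le1-\|u\|^2/C$. The two bounds imply $|\chi(u)|\le(1+\|u\|^2/C)^{-1/4}$ for all $u$. Hence $\int|\chi|^N\le C/N$, and Fourier inversion proves (a).

(b) Split according to whether $\|S-\mathbb ES\|$ exceeds $R\sqrt N$. The probability is at most $C/R^2+CR^2aw$. Take $R^2=(aw)^{-1/2}$. □

The proof below joins the nested perturbations used in oracle lower bounds (Nemirovsky and Yudin, 1983) to the square-root phenomenon of Yao and Yao (1976). Lemma 5 handles the sums and sums of squares, which a probe of a table does not reveal.

**Theorem 5.** *For $\delta\in(0,1)$ there is $D=D(\delta,\rho)$ with the following property. Let a deterministic or randomized method access the data only through at most $2\log\log m-D$ evaluations. Then there is a location problem on which its output is within $1/m$ of $x^*$ with probability at most $\delta$. For the uniform density, the same conclusion holds for methods using at most $\log\log m-D$ evaluations.*

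**Proof.** By enlarging $D$ we may assume that $m$ is large. We draw $p$ at random and bound the average probability of success, so the method may be taken to be deterministic. Regard its output as one more evaluation, with $\mu=0$. Let $\epsilon\le\frac16$ be small and put $\epsilon_j=\epsilon2^{-j}$.

For an open interval $V$, let the *record* of $V$ consist of the labelled data outside $V$, together with the sum and sum of squares of the data inside. The record determines the answer to any evaluation whose cut points avoid $V$. So, as long as all earlier cut points have avoided $V$, the next two agree with measurable functions of the record. We construct nested intervals such that a function of one record is unlikely to fall in the next interval.

*1. Hiding $x^\circ$.* Fix an odd 1-Lipschitz function $\zeta$, supported in $\frac12\le|v|\le1$, with
$$|\zeta|\le\tfrac14,\qquad\int v\zeta(v)\,dv=0,\qquad\beta:=\int_0^1\zeta(v)\,dv>0.$$
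Its moments of orders $0$, $1$ and $2$ vanish. Let $\Theta_0,\Theta_1,\dots$ be independent and uniform on $[-1,1]$. Define
$$r_0=\rho,\quad r_{j+1}=\epsilon_j^2r_j^2,\qquad\xi_0=0,\quad\xi_{j+1}=\xi_j+2\beta\Theta_jr_j^2,\qquad I_j=(\xi_j-r_j,\xi_j+r_j).$$
Then $I_{j+1}$ lies in the middle half of $I_j$. Let $J$ be the last index with $r_J\ge m^{-1/4}$. Since $\log(1/r_j)=O(2^j)$, we have $J\ge\log\log m-O(1)$. Put
$$p(y)=\tfrac12+\sum_{j<J}\Theta_jr_j\,\zeta\big((y-\xi_j)/r_j\big).$$
The summands have non-overlapping supports, and the $j$th moves the median from $\xi_j$ to $\xi_{j+1}$. So $p$ is an admissible density, and it is constant on $I_J$.

Fix $j<J$, and condition on $\Theta_0,\dots,\Theta_{j-1}$ and the labelled data outside $I_j$. Neither the density outside $I_j$ nor the mass of $I_j$ depends on the remaining $\Theta$'s. These therefore stay independent and uniform.

Given the remaining $\Theta$'s, the $N$ points inside $I_j$, rescaled to $[-1,1]$, satisfy Lemma 5(a) when $N\ge5$. Their first two moments are $0$ and $\frac13$ whatever the $\Theta$'s are. So Lemma 5(b) applies with $Z=\Theta_j$. A point $t$ lies in $I_{j+1}$ only if
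$$\Big|\Theta_j-\frac{t-\xi_j}{2\beta r_j^2}\Big|\le\frac{\epsilon_j^2}{2\beta}.$$
Hence, when $N\ge5$, a function of the record of $I_j$ and of $\Theta_0,\dots,\Theta_{j-1}$ lies in $I_{j+1}$ with probability at most $C\epsilon_j$.

*2. Hiding $x^*$.* Now reveal $p$. Let $k_0=\lceil1/\epsilon\rceil$ and $k_{i+1}=\lceil k_i^2/\epsilon_i^6\rceil$. Let $J'$ be the last index with $k_{J'}\le\sqrt m$. Again $J'\ge\log\log m-O(1)$. With $h=(m+1)/2$ and order statistics $y_{(\cdot)}$, put
$$Q_i=(y_{(h-k_i)},\ y_{(h+k_i)}).$$
Since $mr_J\ge m^{3/4}$, Chebyshev's inequality gives $Q_{J'}\subset I_J$ with probability $1-o(1)$. On this event every $I_j$ with $j\le J$ contains at least five observations.

Fix $i<J'$. Condition on the labelled data outside $Q_{i+1}$, and suppose $Q_{i+1}\subset I_J$. The $N=2k_{i+1}-1$ points inside are independent and uniform. Rescale them to $[-1,1]$, let $Z$ be their median, and let $S$ be their two power sums.

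Then $Z$ has density at most $C\sqrt N$, and $\mathbb E\|S-\mathbb ES\|^2\le2N$. Given $Z$, the $k_{i+1}-1$ points on its longer side are uniform on an interval of length at least one, independently of the other side. By Lemma 5(a) and an affine change of variables, $S$ has conditional density at most $C/N$.

The rescaled interval $Q_i$ contains $Z$ and has mean length $2k_i/k_{i+1}$. So its length is at most $w=k_i/(k_{i+1}\epsilon_i)$, except with probability $2\epsilon_i$. By Lemma 5(b), a function of $p$ and the record of $Q_{i+1}$ lies in $Q_i$ with probability at most
$$2\epsilon_i+C\big(w\sqrt{k_{i+1}}\big)^{1/2}\le C\epsilon_i.$$

*3. Conclusion.* Assign to evaluations $1,2,\dots,J+J'$ the intervals
$$I_1,\dots,I_J,\ Q_{J'-1},\dots,Q_0.$$
These are nested when $Q_{J'}\subset I_J$. Consider the first evaluation that has a cut point in its own interval. By parts 1 and 2, there is such an evaluation with probability at most $C\epsilon+o(1)$.

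Outside this event, the output of a method using fewer than $J+J'$ evaluations lies outside $Q_0$. Since $p\le1$, each endpoint of $Q_0$ is within $1/m$ of $x^*$ with probability at most $\mathbb P(\mathrm{Bin}(m,1/m)\ge k_0)\le\epsilon$. The average probability of success is thus at most $C\epsilon+o(1)\le\delta$. So some fixed $p$ has success probability at most $\delta$. For the uniform density, take $J=0$. □

Two consequences follow. First, a method of R-order $q$ uniformly in $m$ would reach accuracy $1/m$ in $(\log\log m)/\log q+O(1)$ evaluations. Theorem 5 forces $q\le\sqrt2$, and Theorem 3(b) attains this value.

Second, the two-step behaviour proved by Pınar and Hartmann cannot be made uniform in $m$ with a rule $\mu_{k+1}=\mu_k^q$, $1<q<2$. Start their algorithm on the uniform location problem at $x^\circ$, with $\mu_0=m^{-1/4}$. The rule reaches $\mu_k\le1/m$ in a bounded number of outer iterations, and for large $m$ their stopping test then forces $|x_k-x^*|\le1/m$. By the last statement of Theorem 5, the number of evaluations per outer iteration is unbounded in probability as $m\to\infty$.
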